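# Uncapacitated discrete lot-sizing on distribution trees: when the set-covering formulation is tight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the relaxation of uncapacitated lot-sizing on a distribution tree that retains only the initial stocks and the setups. Van Vyve, Wolsey and Yaman proved that a set-covering formulation of this relaxation is tight when there are two levels. We determine all the trees for which this remains true. Call a node a junction if it has two or more children, or both a child and external demand. The formulation is tight for all horizons and demands if and only if every junction lies on one of the top two levels. This covers all three-level systems, with demand at any node, and serial systems of any length with demand at the last level. The same condition characterizes tightness with backlogging. In particular, we prove the backlogging conjecture of those authors, read with nonnegative stocks and a positive first demand. Other tight linear formulations of polynomial size exist when the level of the junctions is bounded. None exists for general trees, nor for two levels with a common production capacity.

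**Keywords:** mixed-integer programming, lot-sizing, extended formulation, distribution tree, backlogging, integer decomposition.

**MSC Classification:** 90C11, 90C27, 90C57, 90B05

## 1 Introduction

We study planning problems in which material enters at the root of a tree and moves down to meet time-varying demands. A node may represent a facility, such as a plant, warehouse or retailer, or an item made from the item above it. Every node can hold stock, and it needs a setup in each period in which it is replenished. Our subject is the *discrete lot-sizing set*, which records the combinations of initial stocks and setups that allow the demands to be met. Applied from each period to the end of the horizon, a description of this set gives valid inequalities for the full planning problem.

Uncapacitated lot-sizing is polynomially solvable for one level, by Wagner and Whitin [15], and for serial systems with final demand, by Zangwill [16]. It becomes NP-hard for divergent structures [1], and for serial systems with intermediate demands and arbitrarily many levels [18]. Strong formulations of relaxations are therefore of interest.

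For one level, the convex hull was described by Barany, Van Roy and Wolsey [3]. Pochet and Wolsey [11] showed that a relaxation in the stock and setup variables suffices under non-speculative costs. Miller and Wolsey [10] gave tight formulations of single-level discrete models, including backlogging.

For several levels in series, Melo and Wolsey [9], Zhang, Küçükyavuz and Yaman [17] and Zhao and Zhang [18] give dynamic programs, extended formulations and valid inequalities. For three-level distribution systems, Gruson et al. [8] compare formulations, and Cunha and Melo [5] derive valid inequalities from the dicut collections of Rardin and Wolsey [13].

The closest work is that of Van Vyve, Wolsey and Yaman [14]. Their main theorem states that a set-covering formulation of the discrete set is integral when the tree consists of a root and its children. They remark that the formulation extends to more levels and to intermediate demands, without proving tightness there. They also conjecture a tight formulation for two levels, one final product and backlogging, and they ask for a tight formulation with capacities at both levels. We know of no later work that settles these questions.

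Here we characterize the trees on which their formulation is tight, with or without backlogging. Without backlogging we also strengthen integrality to the integer decomposition property. The inequalities are of the known dicut type, and the contribution is to decide when they suffice. The proofs use the multi-class queues of Ferrari and Martin [6] to split a fractional setup vector into integer ones.

Section 2 presents the model and the formulation. Section 3 proves the characterization without backlogging (Theorem 3) and with backlogging (Theorem 6), and deduces the conjecture. Section 4 examines what other formulations can achieve on the remaining trees and with capacities at both levels. Section 5 lists open questions.

## 2 The discrete lot-sizing set of a tree and its set-covering formulation

Let $T$ be a rooted tree with node set $V$, and let $p(v)$ be the parent of $v$. We write $u\preceq v$ if $u$ lies on the path from the root to $v$, allowing $u=v$. In that case $V(u,v)$ is the node set of the path from $u$ to $v$, ends included. The root has level 1, and $\mathrm{lev}(v)=\mathrm{lev}(p(v))+1$. Let $V_u=\{v:u\preceq v\}$.

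A set $D\subseteq V$ of *demand nodes*, containing all the leaves, is given with $T$. A *junction* is a node with at least two children, or a demand node with at least one child. There are $n$ periods, and $d^v_j\ge0$ is the demand of $v\in D$ in period $j$. As in [14], $[a,b]=\{a,\dots,b\}$, $a_{kl}=\sum_{t=k}^l a_t$ and $a^+=\max(a,0)$.

Let $s^v$ be the initial stock at $v$. In period $t$, let $x^v_t$ be the quantity received by $v$, $e^v_t$ the quantity delivered to its customers, $r^v_t$ its backlog and $y^v_t$ its setup variable. We set $e^v=0$ for $v\notin D$. The constraints are

$$s^v+x^v_{1t}\ge e^v_{1t}+\sum_{w:\,p(w)=v}x^w_{1t}\qquad v\in V,\ t\in[1,n],\tag{1}$$

$$e^v_{1t}+r^v_t\ge d^v_{1t}\qquad v\in D,\ t\in[1,n],\tag{2}$$

$$x^v_t=0\ \text{ if }y^v_t=0\qquad v\in V,\ t\in[1,n],\tag{3}$$

$$s,r,x,e,y\ge0,\quad y\text{ integer}.\tag{4}$$

Let $X^B$ be the projection of this set onto $(s,r,y)$, and let $X=\{(s,y):(s,0,y)\in X^B\}$. When $T$ is a star and $D$ is its set of leaves, $X$ is the set $X^{2DLS-(U,U)}$ of [14].

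**Observation 1** *The sets $\mathrm{conv}(X)$ and $\mathrm{conv}(X^B)$ are polyhedra whose recession cone is the nonnegative orthant. Bounding some setup variables by 1, or fixing them at 0 or 1, commutes with taking the convex hull.*

Indeed, membership depends on $y$ only through its support, and it is preserved when any variable increases. This gives the first statement. For the second, truncate the setup variables concerned at 1 in each point of a convex combination. Then restore their averages by raising zeros to ones in suitable fractions of the points. Thus our convex hull results also hold for binary setups, after adding $y\le1$.

Let $u=w_1,\dots,w_q=v$ be the path from $u$ to $v$. For integer $y$, a *route from $u$ to $v$ by period $l$* is a sequence of periods $t_1\le\dots\le t_q\le l$ with $y^{w_i}_{t_i}\ge1$ for all $i$. For any $y\ge0$, define

$$C^{uv}_l(y)=\min\Big\{\sum_{i=1}^q y^{w_i}_{t_{i-1}+1,\,t_i}\ :\ 0=t_0\le t_1\le\dots\le t_q=l\Big\}.\tag{5}$$

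This function is concave and positively homogeneous in $y$. It does not decrease when $l$ increases or when $u$ moves down towards $v$. We have $C^{vv}_l=y^v_{1l}$ and $C^{uv}_0=0$. For $u\ne v$, distinguishing $t_{q-1}=l$ from $t_{q-1}<l$ gives

$$C^{uv}_l=\min\big(C^{u,p(v)}_l,\ C^{uv}_{l-1}+y^v_l\big).\tag{6}$$

For integer $y$, a route from $u$ to $v$ by period $l$ exists if and only if $C^{uv}_l\ge1$. This follows by induction on $q$ from $C^{uv}_l=\min_{t\in[0,l]}(C^{u,p(v)}_t+y^v_{t+1,l})$.

For $v\in D$ and $u\preceq v$, let $\alpha^{uv}_j$ be the fraction of $d^v_j$ taken from the initial stock of $u$. We use the abbreviation $\zeta^{uv}_j=\sum_{w\in V(u,v)}\alpha^{wv}_j$. The formulation $P$ is

$$s^u\ge\sum_{v\in D\cap V_u}\sum_{j=1}^n d^v_j\alpha^{uv}_j\qquad u\in V,\tag{7}$$

$$\zeta^{uv}_j+C^{uv}_j(y)\ge1\qquad v\in D,\ u\preceq v,\ j\in[1,n],\tag{8}$$

$$\alpha,y\ge0.\tag{9}$$

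Each constraint (8) stands for one covering inequality per sequence in (5). Let $SC$ be the set-covering polyhedron (8)–(9). For a star with root 0, the unimodular substitution $\delta^i=\alpha^{ii}$, $\zeta^i=\alpha^{0i}+\alpha^{ii}$ turns $SC$ into the polyhedron $SC'$ of [14].

With backlogging, let $\sigma^v_{jl}\ge0$, for $j\le l$, be the fraction of $d^v_j$ still undelivered at the end of period $l$. The formulation $P^B$ consists of (7), (9), $\sigma\ge0$ and

$$r^v_l\ge\sum_{j=1}^l d^v_j\sigma^v_{jl}\qquad v\in D,\ l\in[1,n],\tag{10}$$

$$\zeta^{uv}_j+\sigma^v_{jl}+C^{uv}_l(y)\ge1\qquad v\in D,\ u\preceq v,\ 1\le j\le l\le n.\tag{11}$$

Let $SC^B$ be the set of nonnegative $(\alpha,\sigma,y)$ satisfying (11). We call $P$ *tight* if it projects onto $\mathrm{conv}(X)$, and similarly for $P^B$ and $X^B$.

**Proposition 1** *Every point of $X^B$ extends to a point of $P^B$. Every point of $P^B$ with $(\alpha,\sigma,y)$ integer projects into $X^B$. The same statements hold for $X$ and $P$.*

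**Proof.** A solution of (1)–(4) is a flow in the time-expanded network, where the slacks of (1) are the inventories. Decompose it into paths, and assign the material delivered at $v$ to $d^v_1,d^v_2,\dots$ in order of delivery. For $d^v_j>0$, define $\alpha$ and $\sigma$ according to their meaning above. For $d^v_j=0$, set $\alpha^{vv}_j=1$ and the other variables of this demand to zero. Then (7) and (10) hold.

If $C^{uv}_l=0$, there is no route from $u$ to $v$ by period $l$. Everything delivered at $v$ by then comes from initial stocks in $V(u,v)$, which gives (11). Otherwise $C^{uv}_l\ge1$ and (11) is immediate. If $r=0$, then $\sigma=0$ and (8) holds.

Conversely, let $(\alpha,\sigma,y)$ be integer and consider a demand $d^v_j$. If $\alpha^{vv}_j\ge1$, deliver it from the stock of $v$ in period 1. Otherwise let $u$ be the node nearest the root with $\zeta^{uv}_j=0$. Either $u$ is the root, and we take the material from outside, or $\alpha^{p(u),v}_j\ge1$, and we take it from the stock of $p(u)$. Send it along an earliest route from $u$ to $v$, if there is one. By (11) it arrives by each period $l\ge j$ with $\sigma^v_{jl}=0$, and under (8) it arrives by period $j$. By (7) and (10), the sum of these shipments satisfies (1)–(4). □

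The next observation extends [14, Observation 2].

**Observation 2** *Let $\Lambda=\sum_{v\in V}\mathrm{lev}(v)$. Then $P$ can be written with $O(n\Lambda)$ variables and constraints, and $P^B$ with $O(n^2\Lambda)$.*

It suffices to replace each $C^{uv}_l$ with $u\ne v$ and $l\ge1$ by a variable bounded above by both terms in (6). These variables never exceed $C^{uv}_l(y)$, and they can all attain it.

Given $y\ge0$, define $\bar\alpha$ by $\bar\zeta^{uv}_j=(1-C^{uv}_j(y))^+$. The monotonicity of $C^{uv}_j$ in $u$ gives $\bar\alpha\ge0$, so $(\bar\alpha,y)\in SC$. Let $\bar s(y)$ be the stock vector satisfying (7) with equality for $\bar\alpha$.

**Proposition 2** *For every tree, the projection of $P$ onto $(s,y)$ is given by $s,y\ge0$ and*

$$\sum_{w\in W}s^w\ \ge\sum_{v\in W\cap D}\sum_{j=1}^n d^v_j\big(1-C^{uv}_j(y)\big)^+\tag{12}$$

*for all nonempty connected $W\subseteq V$, where $u$ is the node of $W$ nearest the root. The point $(\bar s(y),y)$ satisfies (12) with equality for every $W=V_u$.*

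**Proof.** Summing (7) over $W$ and using (8) and (9) gives (12). The same sum gives the claimed equalities.

For the converse, start from $\bar\alpha$. The quantity $d^v_j\bar\alpha^{wv}_j$ can be redistributed over $V(w,v)$ without violating (8). By the max-flow min-cut theorem, all these quantities fit within the stocks $s$ provided that, for each $W\subseteq V$, those with $V(w,v)\subseteq W$ total at most $\sum_{w\in W}s^w$. For connected $W$ this is (12). For other sets it is the sum of (12) over the components. □

## 3 The trees on which the formulation is tight

### 3.1 The model without backlogging

A polyhedron $R$ has the *integer decomposition property* [4] if, for every positive integer $N$, each integer point of $NR$ is a sum of $N$ integer points of $R$.

**Theorem 3** *For a tree $T$ with demand nodes $D$, the following are equivalent.*

1. *Every junction has level at most 2.*
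2. *$SC$ has the integer decomposition property for every $n$.*
3. *$SC$ is integral for every $n$.*
4. *$P$ is tight for every $n$ and all demands.*

*If condition 1 fails, then $P$ fails to be tight on an instance with $n=3$ and 0-1 demands.*

Theorem 3 of [14] is statement 3 for a star. Under condition 1, Proposition 2 describes $\mathrm{conv}(X)$ in the original variables.

The proof of sufficiency has three steps. We split a multiple of a fractional setup vector into routes, we colour the routes, and we build one integer solution from each colour.

Fix an integer vector $y\ge0$, and regard $y^v_t$ as a number of *tokens* of period $t$ placed at $v$. The first lemma is the priority-queue construction of Ferrari and Martin [6], who generalize a two-class construction of Angel. We prove the version that we need.

**Lemma 4** *Each token at each node $v$ can be given a class in $[1,\mathrm{lev}(v)]$ with the following properties. Here the tokens of each class at each node are numbered in order of their periods.*

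*(a) For $u\preceq v$, exactly $C^{uv}_l(y)$ tokens at $v$ have class at most $\mathrm{lev}(u)$ and period at most $l$.*

*(b) If $k<\mathrm{lev}(v)$ and $v$ has an $i$-th token of class $k$, then so does $p(v)$, and the period of the token at $p(v)$ is no later.*

**Proof.** All tokens at the root receive class 1. Let $v$ have level $L\ge2$, and suppose that $p(v)$ has been treated. Let $u_k\preceq v$ be the node of level $k$. Put $c^k_l=C^{u_kv}_l$ for $k\le L$, and $\hat c^k_l=C^{u_k,p(v)}_l$ for $k<L$, with $c^0_l=\hat c^0_l=0$. Let $q^k_l=\hat c^k_l-c^k_l$, and let $\Delta$ denote the increment from $l-1$ to $l$. For $k\in[0,L-1]$, equation (6) gives

$$\Delta c^k_l=\min\big(q^k_{l-1}+\Delta\hat c^k_l,\ y^v_l\big),\qquad q^k_l=\big(q^k_{l-1}+\Delta\hat c^k_l-y^v_l\big)^+.$$

By (a) at $p(v)$, the increment $\Delta\hat c^k_l$ is nondecreasing in $k$. Since $q^k_0=0$, induction on $l$ shows that $q^k_l$ is nondecreasing in $k$. Hence

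$$0=\Delta c^0_l\le\Delta c^1_l\le\dots\le\Delta c^{L-1}_l\le y^v_l=\Delta c^L_l.$$

Give class $k$ to $\Delta c^k_l-\Delta c^{k-1}_l$ of the tokens of period $l$. This proves (a).

The inequality $q^k_l\ge q^{k-1}_l$ reads $\hat c^k_l-\hat c^{k-1}_l\ge c^k_l-c^{k-1}_l$. Thus, up to any period, $p(v)$ has at least as many tokens of class $k$ as $v$. This proves (b). □

The *strand* $(u,i)$ consists of the $i$-th tokens of class $\mathrm{lev}(u)$ at those nodes of $V_u$ that have one. The strands partition the tokens. If strand $(u,i)$ has a token of period $t$ at $v$, then by (b) it contains a route from $w$ to $v$ by period $t$ for every $w\in V(u,v)$.

Now fix $N\ge1$. At each $v\in D$ we add two kinds of *artificial* tokens, which belong to no strand:

- $N$ tokens of class 1 and period $n+1$, representing no delivery;
- $N$ tokens of class $\mathrm{lev}(v)+1$ and period 0, representing delivery from the stock of $v$.

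Extend the numbering within classes to these tokens. The *list* of $v$ contains all its tokens, sorted by class and then by number. A *key* is a real function on the list that is nondecreasing within each class. Given a key and a position $p\ge N$, let $S^v_p$ consist of the $N$ tokens of smallest key among the first $p$ tokens of the list. Ties are resolved in favour of the earlier position.

**Lemma 5** *Suppose that every junction has level at most 2, and choose a key for each $v\in D$. The tokens can be coloured with colours in $[1,N]$ so that each strand has a single colour and each $S^v_p$ contains one token of every colour.*

**Proof.** At every node, and for every $i\le N$, give colour $i$ to the $i$-th token of class 1 and colour $N+1-i$ to the $i$-th token of class 2. Give the other tokens of these two classes colour 1. This rule is constant on strands.

Suppose that the first $p$ tokens in the list of $v$ have class at most 2. Then, for some $a$, the set $S^v_p$ consists of the first $a$ tokens of class 1 and the first $N-a$ tokens of class 2. Their colours are $1,\dots,a$ and $N,\dots,a+1$, as required.

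Treat the remaining positions $p$ in increasing order. If $S^v_p=S^v_{p-1}$, colour the $p$-th token arbitrarily. Otherwise it replaces exactly one token of $S^v_{p-1}$, and we give it the colour of that token.

It remains to extend these colours to the strands $(u,i)$ with $\mathrm{lev}(u)\ge3$. The set $V_u$ contains no junction, so it is a path whose only demand node is its leaf. At most one token of the strand has therefore been coloured. Give its colour to the whole strand, or any colour if there is no such token. □

Using one splitting of the root setups for all branches is the idea behind [14, Proposition 5]. Numbering the first two classes from opposite ends allows the branches to share the second level as well.

Let $y(c)$ count the non-artificial tokens of colour $c$, so that $\sum_c y(c)=y$. To *serve* a demand $(v,j)$ by a token of class $k$ and period $t$ in the list of $v$ means to make the following assignment. If $k\ge2$, set $\alpha^{wv}_j=1$ for one node $w\preceq v$ of level at least $k-1$. Set $\sigma^v_{jl}=1$ for $j\le l<t$. Set the other variables of this demand to zero.

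**Observation 3** *If $(v,j)$ is served by a token of colour $c$ and period $t$, then its constraints (11) hold with the setups $y(c)$. If $t\le j$, its constraints (8) hold as well.*

Indeed, only the constraints with $t\le l\le n$ and $\zeta^{uv}_j=0$ need checking. In these, $k\le\mathrm{lev}(u)$, so the token is not artificial. Its strand has colour $c$ and provides a route from $u$ to $v$ by period $l$.

**Proof of Theorem 3**

*1 ⇒ 2.* Let $(\alpha,y)$ be an integer point of $N\cdot SC$. It satisfies (8) with right-hand side $N$. Apply Lemmas 4 and 5, taking the period of each token as its key.

Fix $(v,j)$. Let $p$ be the first position such that the first $p$ tokens in the list of $v$ include $N$ tokens of period at most $j$. This position exists because of the artificial tokens of period 0, and $S^v_p$ consists of exactly those $N$ tokens. The list is sorted by class. By Lemma 4(a), for each $u\preceq v$ the number of tokens in $S^v_p$ of class greater than $\mathrm{lev}(u)$ is therefore

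$$\big(N-C^{uv}_j(y)\big)^+\le\zeta^{uv}_j.$$

Regard $\alpha^{wv}_j$ as a number of units placed at $w$. Then $\zeta^{uv}_j$ counts the units at level at least $\mathrm{lev}(u)$. Taking the tokens of $S^v_p$ in decreasing order of class, we can thus give each token of class $k\ge2$ its own unit at level at least $k-1$.

For each colour $c$, serve $(v,j)$ by the token of colour $c$ in $S^v_p$, using the unit given to it if it has one. Doing so for all $(v,j)$ produces integer points $(\alpha(c),y(c))$, which lie in $SC$ by Observation 3. Their sum is at most $(\alpha,y)$. Adding the remainder to one of them gives the decomposition.

*2 ⇒ 3.* A vertex of $SC$ is rational, so by statement 2 it is an average of integer points of $SC$. It must equal each of them.

*3 ⇒ 4.* Given $(s,\alpha,y)\in P$, write $(\alpha,y)$ as a convex combination of integer points of $SC$. Extend each of these to a point of $P$ having the same slacks in (7) as $(s,\alpha,y)$. Proposition 1 gives $(s,y)\in\mathrm{conv}(X)$, and it also gives the reverse inclusion.

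*4 ⇒ 1.* Let $u$ be a junction of level at least 3, and put $u'=p(u)$ and $u''=p(u')$. If $u$ has two or more children, choose leaves $a$ and $b$ in the subtrees of different children. Otherwise take $a=u$, which is then a demand node, and a leaf $b$ below $u$. Let $n=3$ and $d^a_2=d^a_3=d^b_1=d^b_3=1$, with all other demands zero. Define

$$\bar y^{u''}=(0,0,1),\quad \bar y^{u'}=(0,1,1),\quad \bar y^{u}=(\tfrac12,\tfrac12,\tfrac12),\quad \bar y^{b}=(\tfrac12,0,\tfrac12),$$

and $\bar y^w=(1,1,1)$ at all other nodes. At $\bar y$, recursion (6) gives

$$C^{ua}_2=C^{u'a}_3=C^{ub}_3=1,\qquad C^{ub}_1=C^{u''b}_3=\tfrac12.\tag{13}$$

The point $(\bar s(\bar y),\bar y)$ lies in the projection of $P$. Suppose that it is the mean of a finitely supported random point $(s,y)$ of $X$. For every node $w$, Proposition 2 and Jensen's inequality give

$$\sum_{w'\in V_w}\bar s^{w'}(\bar y)\ \ge\ \sum_{v,j}d^v_j\,\mathbb E\big[(1-C^{wv}_j(y))^+\big]\ \ge\ \sum_{v,j}d^v_j\big(1-C^{wv}_j(\bar y)\big)^+=\sum_{w'\in V_w}\bar s^{w'}(\bar y),$$

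where $v$ ranges over $D\cap V_w$. So Jensen's inequality is an equality in every term with $d^v_j>0$. In particular, the five numbers in (13) are the probabilities that the corresponding routes exist.

Let $A_t$ and $B_t$ be the events $y^u_t\ge1$ and $y^b_t\ge1$. Each has probability at most $\frac12$. Since $y$ vanishes wherever $\bar y$ does, the five routes require, in order,

$$A_1\cup A_2,\qquad A_2\cup A_3,\qquad B_1\cup B_3,\qquad A_1\cap B_1,\qquad A_3\cap B_3.$$

The first two events are certain, so $A_1$ and $A_3$ both equal the complement of $A_2$. The last two have probability at least $\frac12$, so $B_1=A_1$ and $B_3=A_3$. Thus $B_1=B_3$, and $B_1\cup B_3$ has probability at most $\frac12$. But this event is certain, a contradiction. □

### 3.2 Backlogging

**Theorem 6** *The formulation $P^B$ is tight for every $n$ and all demands if and only if every junction has level at most 2.*

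We use the same strands as before, but the keys now depend on the objective function.

**Proof.** Setting $r=0$ and $\sigma=0$ embeds $P$ in $P^B$, because $C^{uv}_l$ is nondecreasing in $l$. Also, $\mathrm{conv}(X)$ is the face $r=0$ of $\mathrm{conv}(X^B)$. So tightness of $P^B$ implies tightness of $P$, and the condition is necessary by Theorem 3.

Suppose that it holds. By Observation 1 and Proposition 1, it suffices to show that every objective $hs+br+fy$ with $h,b,f\ge0$ has the same minimum over $X^B$ as over $P^B$. The minimum $z^*$ over $P^B$ equals the minimum over $SC^B$ of

$$fy+\sum_{v\in D}\sum_{j=1}^n d^v_jK^v_j,\qquad\text{where}\quad K^v_j=\sum_{u\preceq v}h^u\alpha^{uv}_j+\sum_{l=j}^n b^v_l\sigma^v_{jl}.$$

Multiply an optimal vertex by a positive integer $N$ to obtain an integer point $(\alpha,\sigma,y)$. This point has cost $Nz^*$ and satisfies (11) with right-hand side $N$. From now on, $K^v_j$ is evaluated at this point. Form the tokens and lists for $y$ and $N$.

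Fix $v\in D$, of level $L$. Let $\beta(t)=\sum_{l=1}^{t-1}b^v_l$ for $t\in[0,n+1]$, and let

$$H_1=0,\qquad H_k=\min\{h^u:u\preceq v,\ \mathrm{lev}(u)\ge k-1\}\quad\text{for }k\in[2,L+1].$$

Both $\beta$ and $H$ are nondecreasing. For a token $\xi$ of class $k$ and period $t$, write $H(\xi)=H_k$ and take $G(\xi)=H_k+\beta(t)$ as its key. The least cost per unit of demand of serving $(v,j)$ by $\xi$ is

$$g_j(\xi)=H_k+\big(\beta(t)-\beta(j)\big)^+=\max\big(H(\xi),\,G(\xi)-\beta(j)\big).$$

The key does not depend on $j$. We claim that for every $j$ there is nevertheless a position $p$ with

$$\sum_{\xi\in S^v_p}g_j(\xi)\le K^v_j.\tag{14}$$

Let $\lambda\ge0$ be the $N$-th smallest value of $g_j$ on the list. Put $F^-=\{\xi:g_j(\xi)<\lambda\}$ and $F^+=\{\xi:g_j(\xi)\le\lambda\}$, so that $|F^-|<N\le|F^+|$.

*Step 1: some $S^v_p$ satisfies $F^-\subseteq S^v_p\subseteq F^+$.* Let $\Pi$ be the shortest prefix of the list that contains all tokens with $H<\lambda$ and at least $N$ tokens of $F^+$. Let $p=|\Pi|$. The tokens with $H\le\lambda$ form a prefix with both properties, so $H\le\lambda$ throughout $\Pi$. Hence $F^+\cap\Pi$ consists of the tokens of $\Pi$ with key at most $\lambda+\beta(j)$. There are at least $N$ of them, so $S^v_p\subseteq F^+$.

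Since $H\le g_j$, we have $F^-\subseteq\Pi$. If $|F^+\cap\Pi|=N$, then $S^v_p=F^+\cap\Pi\supseteq F^-$. Otherwise the minimality of $\Pi$ forces its last token, and hence all its tokens, to have $H<\lambda$. Then $F^-$ consists of the tokens of $\Pi$ with key less than $\lambda+\beta(j)$. There are fewer than $N$ of them, so again $F^-\subseteq S^v_p$.

It follows that

$$\sum_{\xi\in S^v_p}g_j(\xi)=N\lambda-\sum_\xi\big(\lambda-g_j(\xi)\big)^+,\tag{15}$$

where the last sum is over the whole list.

*Step 2: the right-hand side of (15) is at most $K^v_j$.* For $\theta\in[0,\lambda]$, let $k(\theta)$ be the largest $k\in[1,L+1]$ with $H_k\le\theta$. Let $l(\theta)$ be the largest $l\in[j,n+1]$ with $\beta(l)-\beta(j)\le\lambda-\theta$. Let $\nu(\theta)$ be the number of tokens in the list with class at most $k(\theta)$ and period at most $l(\theta)$. With $\sigma^v_{j,n+1}=0$, we have

$$\sum_{u\preceq v:\ \mathrm{lev}(u)\ge k(\theta)}\alpha^{uv}_j+\sigma^v_{j,l(\theta)}+\nu(\theta)\ \ge\ N.\tag{16}$$

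If $k(\theta)\le L$ and $l(\theta)\le n$, this is (11) combined with Lemma 4(a). Otherwise $\nu(\theta)$ counts at least $N$ artificial tokens.

Integrate (16) over $[0,\lambda]$.

- The term $\alpha^{uv}_j$ occurs only when $\theta<H_{\mathrm{lev}(u)+1}\le h^u$.
- For $l\le n$, the term $\sigma^v_{jl}$ occurs only when $\beta(l)\le\lambda-\theta+\beta(j)<\beta(l+1)$. This is an interval of length $b^v_l$.
- A token $\xi$ of period $t$ is counted only when $H(\xi)\le\theta\le\lambda-(\beta(t)-\beta(j))^+$. This set has length $(\lambda-g_j(\xi))^+$.

Therefore $N\lambda\le K^v_j+\sum_\xi(\lambda-g_j(\xi))^+$. Together with (15), this proves (14).

Finally, apply Lemma 5 with the keys $G$. For each colour $c$, take the setups $y(c)$, and serve each $(v,j)$ at least cost by the token of colour $c$ in the set given by (14). By Observation 3, this yields $N$ integer points of $SC^B$. By (14), their total cost is at most $Nz^*$. One of them costs at most $z^*$, and Proposition 1 turns it into a point of $X^B$ of the same cost. □

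We can now settle the conjecture in [14, Section 5]. It concerns a root 0 with a single child 1, the only demand node. In our notation the conjectured system is

$$s^0+s^1=\sum_{j=1}^n d_j\zeta_j,\qquad s^1=\sum_{j=1}^n d_j\delta_j,\qquad r_l=\sum_{j=1}^l d_j\sigma_{jl}\quad(l\in[1,n]),$$

$$\zeta_j+\sigma_{jl}+C^{01}_l(y)\ge1,\qquad \delta_j+\sigma_{jl}+C^{11}_l(y)\ge1\quad(1\le j\le l\le n),\qquad \zeta,\delta,\sigma,y\ge0.$$

As printed, it does not imply the sign restriction $s^0\ge0$ of the model, so we include that restriction. We also assume $d_1>0$, since otherwise the equations force $r_1=0$. Theorem 6 itself needs no assumption on the demands.

**Corollary 7** *If $d_1>0$, this system together with $s^0\ge0$ projects onto $\mathrm{conv}(X^B)$.*

**Proof.** We show that it has the same projection as $P^B$. Given a point of $P^B$, increase $\alpha^{01}_1$, $\alpha^{11}_1$ and the $\sigma_{1l}$ until (7) and (10) are equations. Then set $\delta=\alpha^{11}$ and $\zeta=\alpha^{01}+\alpha^{11}$.

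Conversely, take a solution of the system with $s^0\ge0$. Then $\sum_jd_j\min(\delta_j,\zeta_j)\le s^1\le\sum_jd_j\zeta_j$. Choose $\delta'$ with $\min(\delta,\zeta)\le\delta'\le\zeta$ and $\sum_jd_j\delta'_j=s^1$. Since $C^{01}_l\le C^{11}_l$, the covering constraints still hold with $\delta'$ in place of $\delta$. Setting $\alpha^{11}=\delta'$ and $\alpha^{01}=\zeta-\delta'$ gives a point of $P^B$. □

## 4 Other trees and production capacities

We now allow arbitrary linear extended formulations. Let $\mathrm{xc}(R)$ be the least number of inequalities in such a formulation of a polyhedron $R$. This number does not increase on passing to a face or a projection.

### 4.1 Junctions of bounded level

We combine Theorem 6 with a disjunctive argument of the kind used in [14, Theorem 8]. By Balas [2], if $R_1,\dots,R_q$ are nonempty polyhedra with the same recession cone, then $\mathrm{xc}(\mathrm{conv}\bigcup_iR_i)\le\sum_i(\mathrm{xc}(R_i)+1)$.

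**Proposition 8** *If every junction has level at most $\kappa$, then $\mathrm{xc}(\mathrm{conv}(X^B))$ and $\mathrm{xc}(\mathrm{conv}(X))$ are at most $(n+1)^{\kappa(\kappa+1)/2}$ times a polynomial in $n$ and $|V|$.*

**Proof.** It suffices to treat $X^B$. For $v\in D$, let $X_v$ be the set $X^B$ of the path from the root to $v$, with $v$ as its only demand node. Denote its stock variables by $\phi^{uv}$. Flow decomposition shows that $(s,r,y)\in X^B$ if and only if there is $\phi$ with $s^u\ge\sum_v\phi^{uv}$ for all $u$ and $(\phi^{\cdot v},r^v,y)\in X_v$ for all $v\in D$. These paths have no junction. So Theorem 6 and Observations 1 and 2 give polynomial formulations of $\mathrm{conv}(X_v)$, also when some setups are fixed at 0 or 1.

Let $\pi$ be a 0-1 choice of setups at the proper ancestors of a node $w$. Let $Y(w,\pi)$ be the set of values of $y^u$ ($u\in V_w$) and $\phi^{\cdot v},r^v$ ($v\in D\cap V_w$) that, together with $\pi$, lie in all the corresponding sets $X_v$. If $\mathrm{lev}(w)>\kappa$, only one $X_v$ is involved, and we already have a polynomial formulation.

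Otherwise, note that material entering at $u\preceq w$ and passing through $w$ can follow an earliest route from $u$ to $w$ and wait there. So at most $\mathrm{lev}(w)$ setups of $w$ are needed. Hence $Y(w,\pi)$ is a union over the 0-1 vectors $\eta$ with at most $\mathrm{lev}(w)$ ones. The member for $\eta$ is the product of

- the set $\{y^w\in\mathbb Z^n:y^w\ge\eta\}$;
- the sets $Y(w',(\pi,\eta))$ for the children $w'$ of $w$;
- if $w\in D$, the set $X_w$ with its setups fixed at $(\pi,\eta)$.

There are at most $(n+1)^{\mathrm{lev}(w)}$ members. Their convex hulls are nonempty and have the nonnegative orthant as recession cone. Convex hulls commute with products, so applying Balas' bound at levels $\kappa,\dots,1$ gives the stated size at the root. Adding the inequalities $s^u\ge\sum_v\phi^{uv}$ completes the formulation. □

### 4.2 Junctions of unbounded level

Göös, Jain and Watson [7] construct bounded-degree graphs on $n$ vertices whose stable set polytopes have extension complexity $2^{\Omega(n/\log n)}$. By complementing the variables, the same holds for their vertex cover polytopes.

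**Proposition 9** *There are instances with a single junction, 0-1 demands at the leaves only and $n\le|V|$, for which $\mathrm{xc}(\mathrm{conv}(X))\ge2^{\Omega(|V|/\log|V|)}$.*

**Proof.** Take one of these graphs, with vertex set $[1,n]$, edge set $E$ and vertex cover polytope $R$. The tree consists of a path $u_n,u_{n-1},\dots,u_1,w$ rooted at $u_n$, and one leaf $e$ below $w$ for each $e\in E$. Thus $|V|=\Theta(n)$. Set $d^e_t=1$ if $t\in e$, and $d^e_t=0$ otherwise.

Consider the face of $\mathrm{conv}(X)$ on which $y^{u_t}_l=0$ for $l<t$ and $y^e_l=0$ for $l\notin e$. For $e=\{i,j\}$ with $i<j$, the points of $X$ on this face satisfy

$$(1-C^{u_te}_i)^+\ge\begin{cases}1-y^e_i&t\le i,\\ 1&t>i,\end{cases}\qquad (1-C^{u_te}_j)^+\ge\begin{cases}0&t\le i,\\ 1-y^e_j&i<t\le j,\\ 1&t>j.\end{cases}\tag{17}$$

Substitute these bounds into (12) with $W=V_{u_t}$, for each $t$. This gives $n$ linear inequalities valid on the face. Let $F$ be the subface on which they are all equations.

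At a point of $X\cap F$, every bound in (17) is attained. The second bound with $t=i$ gives a route to $e$ by period $j$, so $y^e_i+y^e_j\ge1$. If $y^e_i\ge1$, the first bound with $t=i$ gives a route lying entirely in period $i$, so $y^w_i\ge1$. If $y^e_j\ge1$, the second bound with $t=j$ gives $y^w_j\ge1$ in the same way. Thus the support of $y^w$ is a vertex cover.

Conversely, let $y^w$ be the incidence vector of a vertex cover. Set $y^e_l=y^w_l$ for $l\in e$, set $y^{u_t}_l=1$ for $l\ge t$, and set the other setups to zero. All bounds in (17) are attained, so $(\bar s(y),y)\in X\cap F$ by Propositions 1 and 2.

The projection of $F$ onto $y^w$ therefore lies between $R$ and $R+\mathbb R^n_+$. Adding the $n$ inequalities $y^w\le1$ gives exactly $R$. Hence $\mathrm{xc}(\mathrm{conv}(X))\ge\mathrm{xc}(R)-n$. □

### 4.3 Production capacities at both levels

Finally we return to the star, with binary setups and with (3) replaced by $x^v_t\le Qy^v_t$ for a common capacity $Q$. This is the model of [14, Section 3.4], for which a tight formulation was left open. A short reduction shows that none has polynomial size.

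Pokutta and Van Vyve [12] give 0-1 knapsack polytopes in dimension $m$ with extension complexity $2^{\Omega(\sqrt m)}$. The bound is improved to $2^{\Omega(m/\log m)}$ in [7, Section 1.1].

**Proposition 10** *There are two-level instances with a common capacity, two periods, no backlogging and $m+1$ final products, whose convex hull has extension complexity $2^{\Omega(m/\log m)}$.*

**Proof.** Consider a knapsack set $\{z\in\{0,1\}^m:\sum_ia_iz_i\le a_0\}$ with positive data. Let $A=\sum_{i=1}^ma_i$ and $Q=A+a_0$. Set $d^i=(0,a_i)$ for $i\le m$, and $d^{m+1}=(A,0)$.

On the face $s=0$, $y^0=(1,1)$, $y^{m+1}=(1,0)$, the inequalities $y^i_1+y^i_2\ge1$ for $i\le m$ are valid. Pass to the subface where they are equations. There, product $m+1$ and all products with $y^i_1=1$ must be supplied in period 1. This is possible exactly when $A+\sum_{i\le m}a_iy^i_1\le Q$. The remaining demand is at most $A$ and can always be supplied in period 2. So the subface projects onto the knapsack polytope under $z_i=y^i_1$. □

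## 5 Conclusions

The set-covering formulation of Van Vyve, Wolsey and Yaman is tight for all horizons and demands, with or without backlogging, exactly when no junction lies below the second level. A junction at the third level already defeats it with three periods. Other polynomial formulations exist as long as the level of the junctions is bounded, but a single deep junction can rule them out.

These results concern the discrete lot-sizing set, not the convex hull of the full lot-sizing problem, and we have not tested the formulations computationally. We have also not extended the results of [14] on start-ups or on capacities for final products. It would be interesting to know on which trees the start-up formulation remains tight, and how large the integrality gap of $P$ can be when there are deep junctions.
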